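# A Short Proof of the Convergence Rates of Multilevel Monte Carlo Evidence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main results of Ishikawa and Goda (2021), namely the bias and variance rates of the multilevel Monte Carlo (MLMC) estimators of the model evidence and its gradient. Both correction terms have exact expressions in the relative difference between two half-sample averages. This difference is a bounded ratio of averages, so one elementary estimate for such ratios gives all four rates, without Taylor remainders or a separate treatment of small denominators. The same proof gives faster variance rates when its one standard moment inequality is replaced by a sharper one, which we also prove.

## 1 INTRODUCTION

The evidence of a latent variable model is usually an intractable integral, and importance sampling is a standard way to approximate it. Taking the logarithm introduces a bias, which carries over to the gradients used to fit the model. Reducing this bias by increasing the number of samples at every data point is expensive.

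MLMC methods (Heinrich, 1998; Giles, 2008) lower the cost by adding a sequence of corrections to a cheap approximation. If the variances of the corrections decay quickly enough, randomizing the level removes the bias altogether (Rhee and Glynn, 2015). Ishikawa and Goda (2021) applied these ideas to the evidence and its gradient. Their main results, Theorems 2 and 3 of that paper, derive the required decay from moment conditions on the importance weights. They prove the two variance rates by separate arguments and indicate that the bias rates follow similarly.

In this paper, we prove both theorems, including the bias rates, by one short argument. The earlier proofs compare each sample average with its expectation and then control the remainders. We compare the two half-sample averages with each other, and the resulting formulas have no remainder. The complete proof consists of the two identities in Section 3 and the estimates in Appendix A. Appendices B and C contain extensions that it does not use.

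## 2 BACKGROUND

### 2.1 Problem Settings

Let $p_\theta(x,z)=p_\theta(x|z)p_\theta(z)$ be a latent variable model with $\theta\in\mathbb R^d$, and let $X$ be uniform on the data $x_1,\dots,x_N$. Omitting the constant factor $N$, we write the model evidence as $\mathcal L=\mathbb E[\log p_\theta(X)]$.

Given $X$, draw $Z_1,Z_2,\dots$ independently from a proposal $q(z;X)$ whose support covers that of the posterior, and put

$$
W_k=\frac{p_\theta(X,Z_k)}{p_\theta(X)\,q(Z_k;X)},\qquad A_K=\frac1K\sum_{k=1}^K W_k .
$$

We write $W$ for $W_1$. The weights are almost surely positive, as is needed for their logarithms to be defined. As in Ishikawa and Goda (2021), the gradient $\nabla=\nabla_\theta$ is taken with the proposal and the samples held fixed, and statements about it presuppose that $p_\theta(x)=\int p_\theta(x,z)\,\mathrm dz$ may be differentiated under the integral sign. Thus

$$
\mathbb E[W|X]=1,\qquad \mathbb E[\nabla W|X]=0. \tag{1}
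$$

Throughout, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$, and $\lesssim$ denotes an inequality up to a constant independent of $K$.

### 2.2 MLMC Estimation of Model Evidence and its Gradient

The importance sampling estimator with $K$ samples equals $\hat{\mathcal L}_K=\log p_\theta(X)+\log A_K$. We write $\mathcal L_K$ and $\nabla\mathcal L_K$ for the expectations of $\hat{\mathcal L}_K$ and $\nabla\hat{\mathcal L}_K$.

Level $0$ of the MLMC estimator uses $\hat{\mathcal L}_1$. At level $\ell\ge1$, set $K=2^{\ell-1}$, let $A=A_K$, and let $B$ be the average of $W_{K+1},\dots,W_{2K}$. The correction is

$$
\Delta_K=\log\frac{A+B}{2}-\frac{\log A+\log B}{2},
$$

so that $\mathbb E[\Delta_K]=\mathcal L_{2K}-\mathcal L_K$. The MLMC estimator averages independent copies of each term and sums over the levels. The gradient estimator does the same with $\nabla\hat{\mathcal L}_1$ and $\nabla\Delta_K$.

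We say that the estimator *has rates $\alpha$ and $\beta$* if its level-$0$ term has finite variance and, along powers of two,

$$
|\mathcal L_K-\mathcal L|\lesssim K^{-\alpha},\qquad \mathbb V[\Delta_K]\lesssim K^{-\beta}.
$$

For the gradient we require these bounds in each of the $d$ coordinates, which is equivalent to requiring them in the Euclidean norm.

### 2.3 Related Methods

The earlier proof for the evidence comes from Goda et al. (2020). It writes $\Delta_K$ as a combination of three Taylor remainders and bounds each by

$$
|\log x-x+1|\le|x-1|^r\max(-\log x,1),\qquad 1\le r\le2,
$$

with $r$ tuned to the available moments. We keep three ideas from that work: Hölder's inequality to separate a logarithmic factor, Jensen's inequality to bound that factor, and telescoping to obtain the bias. We do not need the remainders or the tuning.

The earlier proof for the gradient follows Hironaka et al. (2020) and Goda et al. (2021). It first bounds the probability that one of the denominators is far from its mean. On the complementary event, it expands $\nabla\Delta_K$ into six terms of two types and estimates each type separately. Here these steps are replaced by a product formula and the Cauchy–Schwarz inequality.

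The ratio estimate that we use (Lemma 1) is a standard fact about self-normalized importance sampling. See Agapiou et al. (2017, Theorem 2.1) for second moments and Deligiannidis et al. (2024, Theorem 2.2) for higher moments. Bounds of this kind also appear in the work of Shi and Cornish (2021) on unbiased MLMC gradients. We include the proof, which takes a few lines. Our contribution is the reduction of both theorems to this estimate.

## 3 PROPOSED APPROACH

Define the relative difference between the two halves by

$$
R=\frac{A-B}{A+B}\in(-1,1).
$$

Since $1-R^2=4AB/(A+B)^2$, we have

$$
\Delta_K=-\tfrac12\log(1-R^2). \tag{2}
$$

Next, $\nabla\log(A+B)$ is the weighted mean of $\nabla\log A$ and $\nabla\log B$, with weights $A/(A+B)=(1+R)/2$ and $B/(A+B)=(1-R)/2$. Subtracting their unweighted mean gives

$$
\nabla\Delta_K=\frac R2\left(\frac{\nabla A}{A}-\frac{\nabla B}{B}\right). \tag{3}
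$$

These identities explain the rates. The variable $R$ is a bounded ratio whose numerator is an average with mean zero and whose denominator is an average with mean one. When the score is bounded, the same is true of $\nabla A/A$ and $\nabla B/B$. Such a ratio is typically of size $K^{-1/2}$, and its boundedness makes a small denominator harmless. Both corrections are therefore typically of size $K^{-1}$. The only additional issue is the logarithmic singularity of (2) at $|R|=1$, which is controlled by a moment of $\log W$.

## 4 THEORETICAL RESULTS

We first recall how the rates determine the cost. The following result of Giles (2008) and Cliffe et al. (2011) is not used in our proofs.

**Theorem 1.** *Suppose that the MLMC estimator has rates $\alpha,\beta>0$ with $\alpha\ge\min(\beta,1)/2$. For $0<\varepsilon<e^{-1}$, it can attain mean squared error $\varepsilon^2$ at cost $O(\varepsilon^{-2})$ if $\beta>1$, $O(\varepsilon^{-2}\log^2\varepsilon)$ if $\beta=1$, and $O(\varepsilon^{-2-(1-\beta)/\alpha})$ if $\beta<1$.*

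The next two statements are Theorems 2 and 3 of Ishikawa and Goda (2021). They are proved in Appendix A.

**Theorem 2.** *Let $s\ge2$ and $t>2$. If $\mathbb E[W^s]<\infty$ and $\mathbb E|\log W|^t<\infty$, then the evidence estimator has rates*

$$
\alpha=\min\left\{\frac{s(t-1)}{2t},\,1\right\},\qquad
\beta=\min\left\{\frac{s(t-2)}{2t},\,2\right\}.
$$

The original statement also assumes $s>2$ and $(s-2)(t-2)\ge4$. The latter condition is equivalent to $\beta\ge1$, and our proof needs neither.

**Theorem 3.** *Let $s\ge2$. If $\mathbb E[W^s]<\infty$ and $\sup_{x,z}\max_j|\partial_{\theta_j}\log p_\theta(x,z)|<\infty$, then the gradient estimator has rates*

$$
\alpha=\min\{s/2,\,1\}=1,\qquad \beta=\min\{s/2,\,2\}.
$$

**Remark 1.** Ishikawa and Goda write their moment conditions with the symbol $\int\cdots\,\mathrm dZ$. We read this as expectation under the proposal. That is how their proofs use it, and how the conditions are stated in their preliminary note (Goda and Ishikawa, 2019).

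Because both proofs rest on one ratio estimate, improving that estimate improves both theorems. Appendix B does this and gives the following result.

**Theorem 4.** *Under the same hypotheses, Theorems 2 and 3 hold with $s$ replaced by $2s-2$ in the formulas for the rates. In particular, the variance rates become, respectively,*

$$
\beta=\min\left\{\frac{(s-1)(t-2)}{t},\,2\right\}
\qquad\text{and}\qquad
\beta=\min\{s-1,\,2\}.
$$

**Remark 2.** For the gradient, three moments of the weights thus suffice for $\beta=2$, where Theorem 3 requires four. For the evidence in the boundary case $(s-2)(t-2)=4$, Theorem 2 gives $\beta=1$ and leaves a logarithmic factor in the cost. Theorem 4 gives $\beta=2(s-1)/s>1$ and removes it.

## 5 CONCLUSIONS

We derived the bias and variance rates of MLMC evidence estimation from two exact identities and one bound for ratios of averages. The argument treats the evidence and its gradient together, and it obtains each bias rate from the same inequality as the corresponding variance rate. Identity (3) uses only the rule for pooling two weighted means, so it also applies to other self-normalized estimators built from two half-samples.

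## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.
- J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
- K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Computing and Visualization in Science*, 14(1):3–15, 2011.
- G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024 (revised 2026).
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.
- T. Goda, T. Hironaka, and T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 38(4):581–600, 2020.
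- T. Goda, T. Hironaka, W. Kitade, and A. Foster. Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. arXiv:2005.08414, 2021.
- T. Goda and K. Ishikawa. Multilevel Monte Carlo estimation of log marginal likelihood. arXiv:1912.10636, 2019.
- S. Heinrich. Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14(2):151–175, 1998.
- T. Hironaka, M. B. Giles, T. Goda, and H. Thom. Multilevel Monte Carlo estimation of the expected value of sample information. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3):1236–1259, 2020.
- K. Ishikawa and T. Goda. Efficient debiased evidence estimation by multilevel Monte Carlo sampling. In *Uncertainty in Artificial Intelligence*, 2021. arXiv:2001.04676.
- J. Marcinkiewicz and A. Zygmund. Sur les fonctions indépendantes. *Fundamenta Mathematicae*, 29:60–90, 1937.
- S. V. Nagaev. Large deviations of sums of independent random variables. *Annals of Probability*, 7(5):745–789, 1979.
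- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.
- Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. In *Artificial Intelligence and Statistics*, PMLR 130:3925–3933, 2021.

## A Proofs of Theorems 2 and 3

A bar denotes an average of $K$ terms. The only result we quote is the usual form of the Marcinkiewicz–Zygmund (1937) inequality, which the earlier proofs also use: for centered i.i.d. real variables and $s\ge2$,

$$
\mathbb E|\bar\xi|^s\le C_sK^{-s/2}\,\mathbb E|\xi_1|^s, \tag{4}
$$

where $C_s$ depends only on $s$. By conditioning, (4) also holds for variables that are centered and i.i.d. given $X$.

**Lemma 1.** *Let $(U_k,V_k)$ be pairs of real variables that are i.i.d. given $X$, with*

$$
V_k>0,\quad |U_k|\le cV_k,\quad \mathbb E[U_k|X]=0,\quad \mathbb E[V_k|X]=1,\quad \mathbb E[V_k^s]<\infty
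$$

*for some $c>0$ and $s\ge2$. Then, for every $m\ge2$, the ratio $T=\bar U/\bar V$ satisfies*

$$
\mathbb E|T|^m\lesssim K^{-\min(m,s)/2}.
$$

*Proof.* We have $|T|\le c$ and $T=\bar U+T(1-\bar V)$, so

$$
|T|\le\min\{c,\ |\bar U|+c|\bar V-1|\}. \tag{5}
$$

Hence $\|T\|_s\lesssim K^{-1/2}$ by (4). For $m\le s$ use $\|T\|_m\le\|T\|_s$, and for $m>s$ use $|T|^m\le c^{m-s}|T|^s$. ∎

The lemma applies to $T=R$, with $U_k=(W_k-W_{K+k})/2$, $V_k=(W_k+W_{K+k})/2$ and $c=1$.

*Proof of Theorem 2.* Concavity of the logarithm and the inequality $\log u\le u$ give

$$
\frac1K\sum_{k=1}^K\log W_k\le\log A_K\le tA_K^{1/t}.
$$

Since $\mathbb E[A_K]=1$, it follows that $\|\log A_K\|_t\le\|\log W\|_t+t$. In particular, $\|\Delta_K\|_t\lesssim1$.

By (2) and the inequality $-(1-u)\log(1-u)\le u$ for $0\le u<1$, we have $0\le(1-R^2)\Delta_K\le R^2$. Thus

$$
0\le\Delta_K\le R^2(1+\Delta_K).
$$

For $r\in\{1,2\}$, Hölder's inequality and Lemma 1 now give

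$$
\mathbb E[\Delta_K^r]\le\left(\mathbb E|R|^{2rt/(t-r)}\right)^{(t-r)/t}\|1+\Delta_K\|_t^r
\lesssim K^{-\min\{r,\ s(t-r)/(2t)\}}. \tag{6}
$$

The case $r=2$ gives $\beta$. The level-$0$ term $\log p_\theta(X)+\log W$ has finite variance because $X$ takes finitely many values and $t>2$.

Finally, $\log A_K$ tends to zero in probability and is bounded in $L^t$, so $\mathcal L_K\to\mathcal L$. Therefore $\mathcal L-\mathcal L_K=\sum_{i\ge0}\mathbb E[\Delta_{2^iK}]$, and summing (6) with $r=1$ gives $\alpha$. ∎

*Proof of Theorem 3.* Let $\partial$ be the derivative in one coordinate of $\theta$, and let $C>0$ bound $|\partial\log p_\theta(x,z)|$. The posterior mean of this score is $\partial\log p_\theta(x)$, which is therefore also bounded by $C$. Hence $|\partial W_k|\le2CW_k$. By (1), Lemma 1 applies to $T=\partial A/A$, with $(U_k,V_k)=(\partial W_k,W_k)$.

The ratios $\partial A/A$ and $\partial B/B$ have the same law. For $r\in\{1,2\}$, identity (3) and the Cauchy–Schwarz inequality therefore give

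$$
\mathbb E|\partial\Delta_K|^r\le\|R\|_{2r}^r\,\|\partial A/A\|_{2r}^r\lesssim K^{-\min\{r,\ s/2\}}. \tag{7}
$$

The case $r=2$ gives $\beta$, and the level-$0$ term is bounded by $C$. Lemma 1 also shows that $\partial\mathcal L_K-\partial\mathcal L=\mathbb E[\partial A/A]\to0$. Summing (7) with $r=1$ over $K,2K,4K,\dots$ then gives $\alpha$. ∎

## B Proof of Theorem 4

By (5), only averages clipped at a constant matter. Write $\langle x\rangle=\min(1,|x|)$, which is subadditive. The exponent $s-1$ below is the familiar contribution of a single large summand (Nagaev, 1979); Blanchet et al. (2019) also use large-jump reasoning for unbiased MLMC. Our proof uses the standard leave-one-out device of Stein's method.

**Lemma 2.** *Let $\xi_k$ be real variables that are i.i.d. given $X$, with $\mathbb E[\xi_1|X]=0$, $\mathbb E[\,|\xi_1|\,|X]\le2$ and $\mathbb E|\xi_1|^s<\infty$ for some $s\ge2$. For every $m\ge2$,*

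$$
\mathbb E\langle\bar\xi\rangle^m\lesssim K^{-\gamma},\qquad \gamma=\min\{m/2,\ s-1\}.
$$

*Proof.* Let $\psi(x)=\operatorname{sgn}(x)\langle x\rangle^{m-1}$. For any $\delta>0$, the mean value theorem and Young's inequality give

$$
|\psi(x+y)-\psi(x)|\le2(m-1)\langle y\rangle\big(\langle x\rangle+\langle y\rangle\big)^{m-2}
\le\delta\langle x\rangle^m+C_{m,\delta}\langle y\rangle^{m/2}.
$$

The last step uses $\langle y\rangle^{m-1}\le\langle y\rangle^{m/2}$, and it is immediate when $m=2$.

Take $y=\xi_1/K$ and $x=\bar\xi-y$, and put $M=\mathbb E[\,|\xi_1|\langle y\rangle^{m/2}]$. The summands are exchangeable, and given $X$ the variable $\xi_1$ is centered and independent of $x$. Hence

$$
\mathbb E\langle\bar\xi\rangle^m\le\mathbb E[\bar\xi\,\psi(\bar\xi)]
=\mathbb E\big[\xi_1\big(\psi(x+y)-\psi(x)\big)\big]
\le2\delta\,\mathbb E\langle x\rangle^m+C_{m,\delta}M.
$$

Since $\langle x\rangle\le\langle\bar\xi\rangle+\langle y\rangle$ and $\langle y\rangle^m\le|\xi_1|\langle y\rangle^{m/2}$, we also have

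$$
\mathbb E\langle x\rangle^m\le2^m\big(\mathbb E\langle\bar\xi\rangle^m+M\big).
$$

Choosing $\delta=2^{-m-2}$ and rearranging gives

$$
\mathbb E\langle\bar\xi\rangle^m\lesssim M\le K^{-\gamma}\,\mathbb E|\xi_1|^{1+\gamma}.
$$

The last expectation is finite because $1+\gamma\le s$. ∎

*Proof of Theorem 4.* Inequality (5) implies $|T|\le c\langle\bar U/c\rangle+c\langle\bar V-1\rangle$. Lemma 2 applies to both $U_k/c$ and $V_k-1$, so the conclusion of Lemma 1 improves to

$$
\mathbb E|T|^m\lesssim K^{-\min(m,\,2s-2)/2}.
$$

Use this bound in (6) and (7). The rest of Appendix A is unchanged, and (4) is no longer needed. ∎

## C Bayesian Treatment of Parameters

Theorems 5 and 6 of Ishikawa and Goda (2021) replace the outer variable $X$ by $(X,\Theta)$, where $\Theta$ is drawn from a variational distribution. The weights are formed from $p(x,z|\Theta)$, the moment conditions are averaged over $\Theta$, and the bound on the score is uniform in $\theta$.

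Our estimates of the corrections and of the bias make no assumption on the law of the outer variable. They therefore prove those rates as well, together with the improvements in Theorem 4. Finiteness of the data set was used only for the level-$0$ term. For the evidence, that term has finite variance in the Bayesian setting exactly when $\log p(X|\Theta)$ is square integrable, a condition implicit in applying Theorem 1 there.
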